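\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newenvironment{proof}[1]{\noindent{\bf Proof of #1:} }{\hfill$\square$\par\bigskip}

\begin{document}

\begin{center}
{\Large\bf A short proof of the consistency of the Delaunay\\[2pt]
relation on trees with Euclidean edges}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
Van Lieshout proved that the Delaunay relation on a tree with Euclidean
edges satisfies the Baddeley--M\o ller consistency conditions for finite
configurations in general position. We give a short proof that applies to
all finite configurations on such a tree. It uses one distance estimate
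and the fact that a connected set cannot be split into two non-empty closed
parts. We also give a short proof of the companion result for the local
Delaunay relation on graphs without triangles.\\[0.1in]
{\em Keywords \& Phrases:} Consistency conditions; Delaunay neighbours;
Graph with Euclidean edges; Helly property; Markov point process;
Voronoi cell.\\[0.1in]
{\em Mathematics Subject Classification:} 60G55, 60D05.
}
\end{quote}

\section{Introduction}

In a nearest-neighbour Markov point process, whether two points interact
may depend on the other points present. Baddeley and M\o ller
\cite{BaddMoll89} introduced such models, with adjacency of planar Voronoi
cells as one of their examples. They showed that Markov densities factorise
over cliques as soon as the neighbourhood relation obeys two consistency
conditions, (C1) and (C2). Verifying these conditions is therefore the
main task when the theory is carried over to a new space.

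For networks \cite{OkabSugi12}, formalised as the graphs with Euclidean
edges of Anderes et al.~\cite{Andeetal17}, this task was taken up by Van
Lieshout \cite{Lies17,Lies18}. The central result,
\cite[Theorem~1]{Lies17}, is that the Delaunay relation on a tree satisfies
(C1)--(C2) for configurations in general position. Its proof, the only
earlier one known to us, classifies the arrangements of three points in a
tree, deduces that cliques have at most two members, and characterises
neighbours by means of midpoints. The two conditions are then checked by
distance computations that depend on where the added points branch off.
(Statement numbers and comparisons refer to the preprint \cite{Lies17}.
From the journal version \cite{Lies18} we use only the abstract.)

Our aim is to give a simpler proof. We follow the intersection of the
Voronoi cells of a set of points as new points are added. On a tree this
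intersection is connected, and it is non-empty precisely for cliques. Both
consistency conditions then come down to connectedness. Midpoints, the
classification of triples and the bound on the clique size are not needed,
and so the assumption of general position can be dropped as well.

The ingredients are classical, and we prove them in the form needed. That
Voronoi cells are star-shaped, and that deleting a point affects only the
cells of its neighbours, is familiar from Euclidean tessellations
\cite{Okabetal00}. That pairwise intersecting subtrees have a common point
is the Helly property of trees \cite{Golu80}, for which we use the
customary induction; see \cite{Ivan14} for Helly's theorem in more general
geodesic spaces. Our last step for (C2) is an elementary instance of the
additivity of the Euler characteristic \cite{KlaiRota97}. The contribution
of this note is the reduction of (C1)--(C2) to these facts.

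The note is organised as follows. Section~\ref{S:prelim} fixes notation.
Section~\ref{S:nn} states the consistency theorem for trees, the
factorisation that it implies, and the consistency theorem for the local
Delaunay relation on graphs without triangles. Proofs follow in
Sections~\ref{S:lemmata} and~\ref{S:theorems}. The main result,
Theorem~\ref{t:tree}, needs only Lemmata~\ref{L:cell} and~\ref{L:face}.

\section{Preliminaries} \label{S:prelim}

\subsection{Graphs with Euclidean edges}

A graph with Euclidean edges $(V,E,\Phi)$ consists of a finite, simple,
connected graph $(V,E)$ and a family $\Phi$ of parametrisations, each of
which identifies an edge with a non-empty bounded open interval
\cite{Andeetal17,Lies17}. Its network $L$ is obtained by gluing the closures
of these intervals at the vertices. Different edges have disjoint interiors
in $L$, even if they cross when drawn in the plane. By a {\em
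configuration\/} we mean a finite subset of $L$.

\subsection{Weighted shortest path metric}

A path is a route along finitely many edge segments that visits no point
twice; a single point counts as a path. Lengths are measured in the
parameter intervals, and $d_G(a,b)$ is the length of a shortest path from
$a$ to $b$. Topological terms refer to the metric $d_G$. Paths are
continuous images of compact intervals, hence closed and connected. We use
connectedness in the following form, which restates its definition.
\begin{itemize}
\item[$(*)$] {\em If a connected set is covered by two closed sets and meets
both, then it meets their intersection.}
\end{itemize}

We call $L$ a tree if $(V,E)$ is one. In that case any $a,b\in L$ are joined
by a unique path $[a,b]$, and
\begin{equation} \label{e:tree}
[a,b]\subseteq[a,c]\cup[c,b], \qquad a,b,c\in L.
\end{equation}
Indeed, inserting $a$, $b$ and $c$ as vertices produces another finite tree,
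in which there is exactly one path from $a$ to $b$ and every walk from $a$
to $b$ contains it.

\section{Nearest-neighbour Markov point processes} \label{S:nn}

\subsection{The Delaunay relation}

\begin{defn}
The Voronoi cell of a point $a$ of a configuration $\xx$ is the closed set
\[
C(a|\xx)=\{\xi\in L: d_G(\xi,a)\leq d_G(\xi,x)\mbox{ for all }x\in\xx\}.
\]
Points $a,b\in\xx$ are Delaunay neighbours, written $a\sim_\xx b$, if
$C(a|\xx)\cap C(b|\xx)\neq\emptyset$.
\end{defn}

For this or any other family of reflexive, symmetric relations $\sim_\xx$,
put $N(\{a\}|\xx)=\{x\in\xx: x\sim_\xx a\}$. A subset $\yy\subseteq\xx$ is an
{\em $\xx$-clique\/} if its points are pairwise related; this includes the
empty set and singletons. We set $\chi(\yy|\xx)=1$ for cliques and
$\chi(\yy|\xx)=0$ otherwise.

\begin{res} \label{L:cell}
Let $\xx$ be a configuration on any network $L$, and let $a,b\in\xx$.
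\begin{itemize}
\item[(i)] The cell $C(a|\xx)$ contains every shortest path from $a$ to any
of its points. In particular, it is connected.
\item[(ii)] If $a\not\sim_\xx b$, then $C(a|\xx\setminus\{b\})=C(a|\xx)$.
\end{itemize}
\end{res}

\subsection{The Delaunay relation on trees}

For non-empty $\yy\subseteq\xx$, consider the Voronoi face
\[
F(\yy|\xx)=\bigcap_{a\in\yy}C(a|\xx).
\]
It is the closed set of locations $\xi$ for which every member of $\yy$ is a
point of $\xx$ nearest to $\xi$. In particular, each $\xi\in F(\yy|\xx)$ is
equidistant from the members of $\yy$.

\begin{res} \label{L:face}
Let $\xx$ be a configuration on a tree $L$ and
$\emptyset\neq\yy\subseteq\xx$. Then $F(\yy|\xx)$ is connected (possibly
empty), and $\chi(\yy|\xx)=1\{F(\yy|\xx)\neq\emptyset\}$.
\end{res}

The conditions to be verified are those of \cite{BaddMoll89}.

\begin{defn}
A family of relations $\sim_\xx$ is consistent if, for all configurations
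$\yy\subseteq\zz$ and all $u,v\in L\setminus\zz$, with
$\xx=\zz\cup\{u,v\}$,
\begin{itemize}
\item[(C1)] $\chi(\yy|\zz)\neq\chi(\yy|\zz\cup\{u\})$ implies
$\yy\subseteq N(\{u\}|\zz\cup\{u\})$;
\item[(C2)] $u\not\sim_\xx v$ implies
$\chi(\yy|\zz\cup\{u\})+\chi(\yy|\zz\cup\{v\})=\chi(\yy|\zz)+\chi(\yy|\xx)$.
\end{itemize}
\end{defn}

We can now state the main result.

\begin{thm} \label{t:tree}
Let $(V,E,\Phi)$ be a graph with Euclidean edges that is a tree. Then the
Delaunay relation satisfies (C1)--(C2) for all finite configurations on its
network $L$.
\end{thm}

A configuration is in {\em general position\/} if no three of its points are
equidistant from a point of $L$. Restricting Theorem~\ref{t:tree} to such
configurations gives \cite[Theorem~1]{Lies17}.

\subsection{Markov functions}

Let $\HH$ be either the family of all configurations or the family of those
in general position. Below, $\xx\in\HH$, and $u\notin\xx$ is any point with
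$\xx\cup\{u\}\in\HH$. Call $f:\HH\to[0,\infty)$ hereditary if $f(\xx)>0$
implies $f(\yy)>0$ for all $\yy\subseteq\xx$. Following \cite{BaddMoll89}, a
hereditary $p$ is a {\em Markov function\/} if, whenever $p(\xx)>0$, the
ratio $p(\xx\cup\{u\})/p(\xx)$ is determined by $u$, the set
$N(\{u\}|\xx\cup\{u\})$ and the restrictions of $\sim_\xx$ and
$\sim_{\xx\cup\{u\}}$ to that set. A hereditary $\gamma$ is an {\em
interaction function\/} if $\gamma(\xx)>0$ and
$\gamma(N(\{u\}|\xx\cup\{u\}))>0$ together imply $\gamma(\xx\cup\{u\})>0$.

\begin{thm} \label{t:HC}
Let $L$ be a tree. Then $p:\HH\to[0,\infty)$ is a Markov function for the
Delaunay relation if and only if, for some interaction function $\gamma$,
\begin{equation} \label{e:HC}
p(\xx)=1\{\gamma(\xx)>0\}\,\gamma(\emptyset)
\prod_{\emptyset\neq\yy\subseteq\xx:\ F(\yy|\xx)\neq\emptyset}\gamma(\yy),
\qquad \xx\in\HH .
\end{equation}
If $\HH$ is the family in general position, the product runs over singletons
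and pairs of neighbours only, and $\gamma$ can be chosen measurable when $p$
is measurable.
\end{thm}

The case of general position is \cite[Theorem~2]{Lies17}. As in that paper,
the result is obtained by feeding consistency into the factorisation theorem
of Baddeley and M\o ller, and we claim no novelty for this step.

\subsection{The local Delaunay relation}

For graphs with cycles, Van Lieshout \cite[Definition~10]{Lies17} applies the
Delaunay relation to at most two edges at a time. For distinct $a,b\in L$,
write $a\sim_E b$ if they lie on a common closed edge, or in the interiors
of two edges that share a vertex. As the graph is simple, this closed edge,
or the union of these two closed edges, is uniquely determined and is an
interval. Let $I(a,b)$ be the part of it strictly between $a$ and $b$. On an
interval, Delaunay neighbours are consecutive points, so the definition
takes the following form.

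\begin{defn}
The local Delaunay relation is the reflexive relation on $\xx$ given, for
$a\neq b$, by
\[
a\sim^E_\xx b \quad\Leftrightarrow\quad
a\sim_E b\ \mbox{ and }\ I(a,b)\cap\xx=\emptyset .
\]
\end{defn}

The preprint \cite[Theorem~3]{Lies17} asserts consistency of this relation on
every graph, whereas the journal version \cite{Lies18} excludes triangles.
The restriction is necessary, because the counterexample given for the
Delaunay relation in \cite[Example~2]{Lies17} also applies to the local one.

\begin{ex}
Let $\yy=\zz=\{a,b,c\}$ consist of one interior point from each edge of a
triangle. This is a clique for $\sim^E_\zz$. Add a point $u\in I(a,b)$ in the
interior of the edge of $a$. The clique is destroyed, yet $c$ is not a
neighbour of $u$, since $a\in I(u,c)$. Thus (C1) fails.
\end{ex}

In the absence of triangles, the next lemma supplies all the geometry
required.

\begin{res} \label{L:hull}
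Suppose that $(V,E)$ has no triangles. Let $\yy$ be a clique for
$\sim^E_\zz$ with at least two points, and let $H$ be the union of the sets
$I(a,b)$ over distinct $a,b\in\yy$. Then any two distinct points
$s,t\in H\cup\yy$ satisfy $s\sim_E t$ and $I(s,t)\subseteq H$.
\end{res}

\begin{thm} \label{t:local}
Let $(V,E,\Phi)$ be a graph with Euclidean edges that has no triangles. Then
the local Delaunay relation satisfies (C1)--(C2) for all finite
configurations on its network $L$.
\end{thm}

\section{Proofs of Lemmata} \label{S:lemmata}

\begin{proof}{Lemma~\ref{L:cell}}
(i) Let $\eta$ lie on a shortest path from $a$ to $\xi\in C(a|\xx)$. For every
$x\in\xx$,
\[
d_G(\eta,a)=d_G(\xi,a)-d_G(\xi,\eta)\leq d_G(\xi,x)-d_G(\xi,\eta)
\leq d_G(\eta,x).
\]

(ii) The set $K=C(a|\xx\setminus\{b\})$ contains $C(a|\xx)$ and is connected
by (i). Each location in $K$ has $a$ or $b$ among its nearest points in
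$\xx$, so $K$ is covered by the closed sets $C(a|\xx)$ and $C(b|\xx)$. These
are disjoint and $K$ meets the first. By $(*)$ it misses the second, whence
$K=C(a|\xx)$.
\end{proof}

\begin{proof}{Lemma~\ref{L:face}}
We suppress $\xx$ in the notation. Call a set convex if it contains
$[\xi,\eta]$ whenever it contains $\xi$ and $\eta$. For $\xi,\eta\in C(a)$,
(\ref{e:tree}) and Lemma~\ref{L:cell}(i) give
$[\xi,\eta]\subseteq[\xi,a]\cup[a,\eta]\subseteq C(a)$. So cells are convex.
Their intersection $F(\yy)$ is then convex too, hence connected.

If $F(\yy)\neq\emptyset$, then $\yy$ is a clique. The converse holds by
definition for one or two points, and we proceed by induction. Let $a,b$ be
distinct members of a clique $\yy$ with at least three points. By the
induction hypothesis we may choose
\[
\xi\in F(\yy\setminus\{b\}),\qquad \eta\in F(\yy\setminus\{a\}),\qquad
\zeta\in C(a)\cap C(b).
\]
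By convexity and (\ref{e:tree}),
\[
[\xi,\eta]\subseteq F(\yy\setminus\{a,b\})\quad\mbox{and}\quad
[\xi,\eta]\subseteq[\xi,\zeta]\cup[\zeta,\eta]\subseteq C(a)\cup C(b).
\]
Since $\xi\in C(a)$ and $\eta\in C(b)$, $(*)$ yields a point of $[\xi,\eta]$
in $C(a)\cap C(b)$. This point belongs to $F(\yy)$.
\end{proof}

\begin{proof}{Lemma~\ref{L:hull}}
If $\yy=\{a,b\}$, then $s$ and $t$ lie on the path $I(a,b)\cup\{a,b\}$, and
the claim is immediate from the definition of $\sim_E$.

Otherwise, take distinct $a,b,c\in\yy$. Each of the sets $\{a\}\cup I(a,b)$,
$\{b\}\cup I(b,c)$ and $\{c\}\cup I(c,a)$ contains at most one vertex. As
every cycle has at least four vertices, their union is a tree. By
(\ref{e:tree}) and $(*)$, applied in this tree, the three paths between $a$,
$b$ and $c$ share a point $w$. Since $\yy$ is a clique, none of $a,b,c$ lies
on the path between the other two, so $w\in I(a,b)\cap I(b,c)\cap I(c,a)$.
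The paths from $w$ to $a$, $b$ and $c$ therefore leave $w$ in three different
directions, and $w$ is a vertex.

Because $I(a,b)$ contains only one vertex, triples that share a pair give
the same $w$, and hence all triples in $\yy$ do. Consequently the points of
$\yy$ lie in the interiors of different edges at $w$, and $H\cup\yy$ is the
union of the edge segments joining them to $w$. Any $s,t\in H\cup\yy$ thus
lie on $I(a,b)\cup\{a,b\}$ for some pair in $\yy$, which is the first case.
\end{proof}

\section{Proof of main theorems} \label{S:theorems}

\begin{proof}{Theorem~\ref{t:tree}}
Both conditions are trivial for $\yy=\emptyset$. For $\yy\neq\emptyset$, put
\[
F=F(\yy|\zz),\qquad F_u=F(\yy|\zz\cup\{u\}),\qquad F_v=F(\yy|\zz\cup\{v\}).
\]
Locations in $F$ are equidistant from the members of $\yy$. Hence, for any
one $a\in\yy$,
\begin{equation} \label{e:face}
F_u=\{\xi\in F: d_G(\xi,a)\leq d_G(\xi,u)\}=F\cap C(a|\zz\cup\{u\}),
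\end{equation}
and likewise for $v$. By Lemma~\ref{L:face}, each clique indicator records
whether the corresponding face is non-empty.

\paragraph{Condition (C1)}
Suppose that some $a\in\yy$ is not a neighbour of $u$ in $\zz\cup\{u\}$. By
Lemma~\ref{L:cell}(ii), $C(a|\zz\cup\{u\})=C(a|\zz)\supseteq F$. So $F_u=F$
by (\ref{e:face}), and $\chi(\yy|\zz\cup\{u\})=\chi(\yy|\zz)$.

\paragraph{Condition (C2)}
Suppose that $u\not\sim_\xx v$. We claim that
\[
F_u\cap F_v=F(\yy|\xx)\qquad\mbox{and}\qquad F_u\cup F_v=F.
\]
The first identity holds by definition. If some $\xi\in F$ belonged to
neither $F_u$ nor $F_v$, then by (\ref{e:face}) both $u$ and $v$ would be
closer to $\xi$ than every point of $\zz$. Lemma~\ref{L:cell}(ii) would then
give
\[
\xi\in C(u|\zz\cup\{u\})\cap C(v|\zz\cup\{v\})
=C(u|\xx)\cap C(v|\xx)=\emptyset .
\]
This proves the second identity.

If the closed sets $F_u$ and $F_v$ are both non-empty, they intersect by
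$(*)$, since their union $F$ is connected. Both sides of (C2) then equal
two. If one of them is empty, the other equals $F$ and $F(\yy|\xx)$ is
empty, so both sides equal $\chi(\yy|\zz)$.
\end{proof}

\begin{proof}{Theorem~\ref{t:HC}}
We use the following result \cite[Theorem~4.13]{BaddMoll89}. If reflexive,
symmetric relations $\sim_\xx$ satisfy (C1)--(C2) on a family of
configurations that is closed under taking subsets, then the Markov
functions on that family are exactly the functions
$p(\xx)=\prod_{\yy\subseteq\xx}\gamma(\yy)^{\chi(\yy|\xx)}$, where $\gamma$
is an interaction function and $0^0=0$. By Theorem~\ref{t:tree}, this applies
to $\HH$. As $\gamma$ is hereditary, the product vanishes precisely when
$\gamma(\xx)=0$, and Lemma~\ref{L:face} turns it into (\ref{e:HC}).

In general position, $F(\yy|\xx)$ is empty when $\yy$ has three or more
points. For such $\yy$ only the positivity of $\gamma(\yy)$ matters, so we may
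replace it by $1\{p(\yy)>0\}$. On smaller configurations, solving
(\ref{e:HC}) successively shows that $\gamma$ is zero where $p$ is zero and
a ratio of products of values of $p$ elsewhere. (Every two-point
configuration is its own clique, by $(*)$ applied to $L$.) So this choice of
$\gamma$ is measurable if $p$ is.
\end{proof}

\begin{proof}{Theorem~\ref{t:local}}
Adding points cannot turn $\yy$ into a clique, and sets of at most one point
are always cliques. Hence all indicators in (C1)--(C2) agree unless $\yy$ is
a $\zz$-clique with at least two points, which we now assume. With $H$ as in
Lemma~\ref{L:hull}, we have $H\cap\zz=\emptyset$ and
\[
\chi(\yy|\zz')=1\{H\cap\zz'=\emptyset\}
\quad\mbox{for every configuration }\zz'\supseteq\zz .
\]

\paragraph{Condition (C1)}
If adding $u$ changes the indicator, then $u\in H$. For each $a\in\yy$,
Lemma~\ref{L:hull} shows that $u\sim_E a$ and that $I(u,a)$ avoids $\zz$.
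Thus $u\sim^E_{\zz\cup\{u\}}a$.

\paragraph{Condition (C2)}
If $u$ and $v$ both belonged to $H$, the same reasoning would give
$u\sim^E_\xx v$. So one of them, say $v$, lies outside $H$. Then
$\chi(\yy|\zz\cup\{v\})=\chi(\yy|\zz)$ and
$\chi(\yy|\zz\cup\{u\})=\chi(\yy|\xx)$, and (C2) follows by addition.
\end{proof}

\end{document}
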